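# Limits of Linear Sketches Without Isotropy: The Distance-Recovery Spectrum for Every Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a feature $f(D)$ of a squared distance $D$ can be decoded from a linear sketch? For isotropic Gaussian data, Sao diagonalized the recovery operator. Its $k$th singular value is approximately $(m/d)^{k/2}$, and a rank-$m$ sketch explains at most the fraction $m/d$ of the variance of any feature. General covariance was left open.

We obtain the singular values for every covariance $\Sigma$ and every linear map, without assuming that the two commute. Let $s=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$, and let $\alpha$ be the fraction of $\operatorname{Var}(D)$ that the sketch explains. If $\alpha s\ge1$, the $k$th singular value equals an explicit moment ratio up to a factor $1+O_k(1/s)$, and hence equals $\alpha^{k/2}(1+O_k(1/(\alpha s)))$. Once $s$ exceeds an absolute constant, no feature has a recoverable fraction above $\alpha(1+O(1/s))$, however small $\alpha$ is. The error orders are sharp.

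For the best rank-$m$ sketch, we prove the ceiling $(\sum_{j\le m}\lambda_j^2+7\lambda_1^2)/(\sum_j\lambda_j^2+7\lambda_1^2)$, where the $\lambda_j$ are the eigenvalues of $\Sigma$ and the constant $7$ is optimal. When one eigenvalue dominates, we find the best rank-one maximal correlation in closed form.

## 1. Introduction

Comparisons between high-dimensional points depend on small fluctuations of their distances around a common mean. A sketch is useful for such comparisons only if a decoder can recover these fluctuations. The data being sketched seldom have a flat covariance spectrum, and a random map almost never commutes with their covariance. This paper determines the recovery limits when neither symmetry is present.

Sao [1] formulated the problem through the operator that sends a feature $f(D)$ to its conditional expectation given the sketch. For isotropic Gaussian data in $\mathbb R^d$ and a map of rank $m$, the main result there [1, Theorems 5.1 and 5.2] gives the singular values

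$$\ell_k^2=\frac{(m/2)_k}{(d/2)_k},\tag{1}$$

where $(a)_k$ is the rising factorial. In particular, the distance is its own most recoverable feature.

That conclusion fails under anisotropy [1, Theorem 6.2]. For general covariance, the only bound in [1] that covers all features requires a commuting map, and it is trivial once the map retains a whole eigenspace [1, Theorem 6.3]. Research Direction 13.1 of [1] asks for the general maximal correlation and for the best observation.

Other work on maximal correlation does not settle these questions. Dembo, Kagan, and Shepp [2] treat partial sums of identically distributed variables. The diagonalizations of Griffiths [3] and of Makur and Zheng [4] need conditional expectations that preserve polynomials in both directions. Madiman and Barron [5] and Chang and Chen [6] allow unequal laws when a random subset of variables is retained, but the resulting bound is one for a fixed nonempty subset. Closest in method, Johnson and Barron [7] and Johnson [8] combine a Poincaré inequality with Fisher information to separate $\ell_2$ from $\ell_1$ for i.i.d. sums.

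There are two further obstacles. Maximal correlation is only lower semicontinuous under weak convergence [6], so a central limit theorem gives no upper bound. Also, as we show, the anisotropic operator need not be compact.

Our approach expands $f(D)$ in Wiener chaos and bounds its high-order part uniformly over features. We make three contributions.

1. We extend (1) to every covariance and every map, with errors of optimal order (Theorem 3.1). For a thin random projection, this replaces $m/d$ by $m\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2$ (Corollary 3.3).
2. We prove an explicit ceiling with a sharp constant that holds for all spectra, maps, and features (Theorem 4.3).
3. We solve the rank-one problem exactly when one eigenvalue dominates (Theorem 4.4). This evaluates the maximal correlation in Sao's counterexample.

Short proofs follow their statements. The longer ones are in Appendix A.

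## 2. The Recovery Operator Under General Covariance

### 2.1 The sketch as a projector

Let $X,X'$ be i.i.d. Gaussian vectors in $\mathbb R^d$ with covariance $\Sigma\neq0$. Let $L$ be a known linear map of rank at most $m$, and let $\mathcal O=(LX,LX')$. Scale and orientation do not affect recovery, so **throughout we take**

$$\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad 1=\lambda_1\ge\dots\ge\lambda_d\ge0 .$$

Write $X-X'=\sqrt2\,\Sigma^{1/2}Z$ with $Z\sim\mathcal N(0,I_d)$, and normalize the squared distance as

$$D=\tfrac14\|X-X'\|^2=\tfrac12Z^\top\Sigma Z .$$

Let $P$ be the orthogonal projector onto the range of $\Sigma^{1/2}L^\top$, and put $Q=I-P$. Since $X+X'$ is independent of $Z$, conditioning a function of $D$ on $\mathcal O$ is the same as conditioning it on $PZ$.

Three numbers will govern recovery:

$$s=\operatorname{tr}\Sigma^2,\qquad t=\operatorname{tr}\big[(P\Sigma P)^2\big],\qquad \alpha=\frac ts=\frac{\operatorname{Var}\mathbb E[D\mid\mathcal O]}{\operatorname{Var}D}.$$

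For isotropic data, $s=d$ and $t=\operatorname{rank}L$. In general they serve as effective dimensions of the data and of the sketch. Note that $s\ge1$.

### 2.2 Singular values and moment ratios

The recovery operator is $\mathcal Af=\mathbb E[f(D)\mid\mathcal O]$, acting on $L^2(D)$. Since it may be noncompact, we define its singular values by

$$\ell_k=\inf\{\|\mathcal A-\mathcal K\|:\operatorname{rank}\mathcal K\le k\},\qquad k\ge0 .$$

Constants give $\ell_0=1$. The next value is the Hirschfeld–Gebelein–Rényi maximal correlation [9]:

$$\ell_1^2=\rho_{\rm HGR}^2(D;\mathcal O)=\sup_f\frac{\operatorname{Var}\mathbb E[f(D)\mid\mathcal O]}{\operatorname{Var}f(D)} .$$

We compare $\ell_k$ with a quantity that involves finitely many Gaussian moments. With $p$ ranging over monic polynomials of degree $k$, set

$$h_k(P)=\min_p\mathbb E\big[\mathbb E[p(D)\mid PZ]^2\big],\qquad \rho_k=\frac{h_k(P)}{h_k(I)} .$$

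Each $h_k$ is a ratio of Gram determinants of order at most $k+1$, and $\rho_1=\alpha$. For isotropic data, $h_k(P)=k!\,(t/2)_k$ is the squared norm of a monic Laguerre polynomial. In that case $\rho_k$ is exactly the right side of (1).

## 3. The Singular Spectrum for Every Covariance and Every Map

### 3.1 The main theorem

**Theorem 3.1 (Anisotropic recovery spectrum).** *For each $k\ge1$ there is a constant $C_k$, depending only on $k$, such that the following hold for all $d$, $\Sigma$, and $L$.*

*(i) If $t\ge1$, then*

$$\Big(1+\frac{C_k}s\Big)^{-1}\le\frac{\ell_k^2}{\rho_k}\le1+\frac{C_k}s,
\qquad
\Big(1+\frac{C_k}s\Big)^{-1}\le\frac{\rho_k}{\alpha^k}\le1+\frac{C_k}t .$$

*In particular, $\ell_k=\alpha^{k/2}\,[1+O_k(1/t)]$.*

*(ii) If $t\ge1$ or $s\ge C_1$, then*

$$\alpha\le\rho_{\rm HGR}^2(D;\mathcal O)\le\alpha\Big(1+\frac{C_1}s\Big).$$

The errors are relative, and they are uniform as $\alpha\to0$ and as $\alpha\to1$. No condition number enters.

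The proof (Appendices A.1–A.5) first shows that the chaos component of $f(D)$ of order $2n$ is nearly a multiple of the $n$th Wick power of $D$. The sketch retains about $\alpha^n$ of the squared norm of that power. This approximation deteriorates as $n$ grows, so for high orders we use the smoothing supplied by the unobserved directions. Together, the two estimates give a spectral gap. The gap turns couplings of size $s^{-1/2}$ between orders into errors of size $1/s$.

Part (ii) needs some hypothesis. Take $\Sigma=\operatorname{diag}(1,\varepsilon)$ and observe the second coordinate. Then $\alpha\asymp\varepsilon^2$, while the indicator of $\{D<\varepsilon\}$ has a recoverable fraction of order $\sqrt\varepsilon$.

### 3.2 Sharpness

Formula (1) shows that the error $1/t$ cannot be reduced for $k\ge2$. The error $1/s$ is absent for isotropic data, but two distinct eigenvalues are enough to produce it.

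**Proposition 3.2 (The order $1/s$ is attained).** *Let $\Sigma$ have $m$ eigenvalues equal to $1$ and $4m$ equal to $\frac12$, and observe the top eigenspace. Then $s=2m$, $\alpha=\frac12$, and*

$$\rho_{\rm HGR}^2\ge\frac12+\frac1{4s+24}.$$

*Proof.* Put $u=m/2$. The second, third, and fourth cumulants are $(u,2u,6u)$ for the observed part of $D$ and $(2u,3u,\frac{15}2u)$ for $D$. For $f=(D-\mathbb ED)+\varepsilon(D-\mathbb ED)^2$, this gives

$$\operatorname{Var}\mathcal Af=u+4u\varepsilon+(2u^2+6u)\varepsilon^2,\qquad
\operatorname{Var}f=2u+6u\varepsilon+(8u^2+\tfrac{15}2u)\varepsilon^2 .$$

At $\varepsilon=1/(4u)$ we have $\operatorname{Var}\mathcal Af-\frac12\operatorname{Var}f\ge\frac18$ and $\operatorname{Var}f\le2u+3$. ∎

### 3.3 Random projections

Because Theorem 3.1 allows noncommuting maps, it applies to random projections of anisotropic data. Let $r_2(\Sigma)=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$.

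**Corollary 3.3 (Effective rank replaces dimension).** *Let $L$ be independent of the data, with a uniformly random $m$-dimensional row space, and evaluate $\ell_k$ for the realized map. If $m/s\to0$, then*

$$\rho_{\rm HGR}^2(D;\mathcal O)=\frac m{r_2(\Sigma)}\Big[1+O_{\mathbb P}\big(\sqrt{m/s}\big)\Big].$$

*If also $ms/r_2(\Sigma)\to\infty$, then $\ell_k=(m/r_2(\Sigma))^{k/2}(1+o_{\mathbb P}(1))$ for every fixed $k$.*

*Proof.* We may take $L$ to have i.i.d. standard normal entries. Let $A$ be $\Sigma$ or $\Sigma^2$, so that $\|A\|=1$ and $\operatorname{tr}A\ge s$. For a unit vector $v$, the Laurent–Massart inequality [10] gives

$$\Pr\big(|v^\top LAL^\top v-\operatorname{tr}A|>2\sqrt{x\operatorname{tr}A}+2x\big)\le2e^{-x}.$$

A union bound over a $\frac14$-net of size at most $9^m$ yields $\|LAL^\top/\operatorname{tr}A-I\|=O_{\mathbb P}(\sqrt{m/s})$. Hence

$$t=\operatorname{tr}\Big[\big((L\Sigma L^\top)^{-1}L\Sigma^2L^\top\big)^2\Big]=\frac{ms}{r_2(\Sigma)}\Big[1+O_{\mathbb P}\big(\sqrt{m/s}\big)\Big].$$

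Now apply Theorem 3.1. ∎

## 4. The Best Sketch: A Sharp Ceiling and an Exact Solution

Theorem 3.1 is most informative when $s$ is large. We now bound the best rank-$m$ sketch, for $1\le m<d$, with no restriction on $s$.

### 4.1 Reduction to the leading eigenspace

The reduction uses the classical self-decomposability of the gamma law [11], in the following form.

**Lemma 4.1 (Splitting).** *Let $Y$ be Gaussian with any mean and with covariance eigenvalues $\mu_j$, and let $0\le\sigma_j\le\mu_j$. Then $\frac12\|Y\|^2$ has the law of $W+\frac12\sum_j\sigma_jG_j^2$, where the $G_j$ are i.i.d. standard normal and $W\ge0$ is independent of them. The law of $W$ depends continuously on the mean.*

*Proof.* It suffices to treat one coordinate $\mathcal N(c,\mu)$ with $\mu>0$. Half its square has Laplace transform $(1+\mu u)^{-1/2}\exp(-c^2u/(2+2\mu u))$. Dividing by $(1+\sigma u)^{-1/2}$ leaves

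$$\exp\left(-\int_0^\infty(1-e^{-uy})\left[\frac{e^{-y/\mu}-e^{-y/\sigma}}{2y}+\frac{c^2e^{-y/\mu}}{2\mu^2}\right]dy\right),$$

where $e^{-y/0}=0$. The bracket is nonnegative, so this is the Laplace transform of a law on $[0,\infty)$. ∎

**Proposition 4.2 (Reduction).** *For every $f\in L^2(D)$, projection onto the top $m$ eigenvectors maximizes $\operatorname{Var}\mathbb E[f(D)\mid\mathcal O]$ among maps of rank at most $m$.*

*Proof.* Write $D=U+V$, where $U=\frac12\sum_{j\le m}\lambda_jZ_j^2$. Given $PZ$, the covariance of $\Sigma^{1/2}Z$ has the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $Q\Sigma Q$. Interlacing gives $\mu_j\ge\lambda_{m+j}$.

By Lemma 4.1, $(PZ,D)$ has the law of $(PZ,W+V')$, where $V'$ is a copy of $V$ independent of $(PZ,W)$. Dividing Laplace transforms shows that $W$ has the law of $U$. With $g(u)=\mathbb Ef(u+V)$, we obtain $\mathbb E[f(D)\mid PZ]=\mathbb E[g(W)\mid PZ]$. Its variance is at most $\operatorname{Var}g(U)$, which is the value for the top eigenvectors. ∎

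### 4.2 A ceiling for every feature

Let $t_m=\sum_{j\le m}\lambda_j^2$ and $\alpha_m=t_m/s$. Sao showed that $\alpha_m$ is the best recoverable fraction for $D$ itself, and that nonlinear features can exceed it [1, Theorems 6.1 and 6.2]. The next theorem limits this excess.

**Theorem 4.3 (Sharp universal ceiling).** *For every $\Sigma$ and every $L$ of rank at most $m$,*

$$\rho_{\rm HGR}^2(D;\mathcal O)\le\frac{t_m+7}{s+7}=\alpha_m+\frac{7(1-\alpha_m)}{s+7}\le8\alpha_m .$$

*The first inequality is false if $7$ is replaced by any smaller nonnegative constant.*

The proof (Appendix A.6) attaches a smoothed derivative of $f$ to each omitted coordinate. This derivative bounds the recovered variance from above and the lost variance from below.

### 4.3 One dominant eigenvalue

For $\lambda_2<1$, define

$$\Theta=\prod_{j\ge2}\frac{2\sqrt{1-\lambda_j}}{2-\lambda_j}.$$

**Theorem 4.4 (Exact rank-one solution).** *Let $\lambda_2<1$ and observe the top eigenvector. Then $\ell_k^2\ge\Theta$ for every $k$, so $\mathcal A$ is not compact. If $\Theta^2\ge\frac12$, then*

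$$\ell_k^2=\Theta\qquad\text{for all }k\ge1,$$

*and $\sqrt\Theta$ is the largest maximal correlation of any rank-one sketch.*

The proof (Appendix A.7) approaches this value with exponential features that move into the upper tail of $D$.

Sao's counterexample is the pair $(2G_1^2+G_2^2,\;2G_1^2)$, for which [1] gives the lower bound $0.9392$. In our normalization it has $\lambda_2=\frac12$ and $\Theta^2=\frac89$. Its maximal correlation is therefore exactly

$$(8/9)^{1/4}=0.9709\ldots$$

## 5. Discussion: Implications for Practice

The table collects the limits on the recoverable variance fraction of the best feature.

| Sketch | Regime | Recovery law |
|---|---|---|
| Any given map | $s\ge C_1$ | $\alpha\,(1+O(1/s))$ |
| Random projection | $m\ll s$ | $(m/r_2(\Sigma))(1+o_{\mathbb P}(1))$ |
| Best rank-$m$ map | every spectrum | between $t_m/s$ and $(t_m+7)/(s+7)$ |
| Best rank-one map | $\Theta^2\ge\frac12$ | exactly $\Theta$ |

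**Choice of feature.** When $s$ is large, thresholding or clipping a distance cannot make it appreciably easier to recover. The single trace ratio $\alpha$ bounds all such transformations.

**Choice of map.** A thin random projection achieves $m/r_2(\Sigma)$, and the leading eigenspace achieves $\alpha_m$. Their ratio measures the benefit of knowing the covariance.

## 6. Research Directions

**Research Direction 6.1 (Growing mode index).** Our constants $C_k$ are not optimized. By Theorem 4.4, geometric decay in $k$ can stop at a positive level. Determine the spectrum when $k$ grows with $s$.

**Research Direction 6.2 (Intermediate spectra).** For bounded $s$ outside the range of Theorem 4.4, we give bounds but no exact value. Decide when the operator norm of the best sketch equals its essential norm.

## 7. Conclusion

The law $\ell_k\approx(m/d)^{k/2}$ does not depend on isotropy. It holds for every Gaussian covariance and every linear map once $m$ and $d$ are replaced by the effective dimensions $t$ and $s$. The advantage of nonlinear features over the distance has relative size $O(1/s)$, and this order is attained.

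## Appendix A. Proofs

Since $D$ has an exponential moment, polynomials are dense in $L^2(D)$. In all upper bounds we therefore take $f$ to be a polynomial, and we write $\|f\|^2=\mathbb Ef(D)^2$. The lemmas hold for every orthogonal projector $P$, including $0$ and $I$. Constants may change from line to line and never depend on $d$, $\Sigma$, $P$, or $f$.

### A.1 Chaos coordinates

We use the standard polynomial model of Wiener chaos [12]. The map $F\mapsto\hat F$, with $\hat F(x)=\mathbb EF(Z+x)$, sends Hermite polynomials to monomials. It is an isometry for the rotation-invariant inner product in which the monomials $x^\nu/\sqrt{\nu!}$ are orthonormal. Multiplication by $x_i$ is adjoint to $\partial_i$. Conditioning on $PZ$ becomes the orthogonal projection

$$(\Gamma\hat F)(x)=\hat F(Px),$$

which preserves homogeneous degree.

Let $\hat f$ be the transform of $f(D)$. It is even in each variable. Let $\hat f_n$ be its homogeneous part of degree $2n$, and write $\hat f_{\le n}$, $\hat f_{>n}$, and so on for sums of these parts. Define

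$$q=\tfrac12x^\top\Sigma x,\qquad q_P=\Gamma q,\qquad b=\operatorname{tr}\big[(Q\Sigma Q)^2\big],\qquad \mathcal E(f)=\|(1-\Gamma)\hat f\|^2 .$$

Thus $\mathcal E(f)$ is the lost variance. The Frobenius triangle inequality for $\Sigma=\Sigma^{1/2}P\Sigma^{1/2}+\Sigma^{1/2}Q\Sigma^{1/2}$ gives

$$b\ge(1-\sqrt\alpha)^2s .\tag{2}$$

Gaussian integration by parts gives $\partial_i\hat f=\lambda_i(x_i+\partial_i)\widehat{f'}$. Multiplying by $x_i$ and summing over $i$, we get

$$\hat f_n=\frac qn\,(\widehat{f'})_{n-1}+M(\widehat{f'})_n\qquad(n\ge1).\tag{3}$$

Here $M=x^\top\Sigma\nabla/(2n)$ in degree $2n$. It is diagonal on monomials, with eigenvalues in $[0,1]$.

On polynomials in one variable, let $\partial$ be differentiation, $S_i=(1-\lambda_i\partial)^{-1}$, and $T_i=\partial S_i$. These operators commute. The same integration by parts, applied to $S_if$, gives

$$\partial_i\hat f=\lambda_ix_i\,\widehat{T_if}.\tag{4}$$

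On monomials even in $x_i$, the operator $x_i^{-1}\partial_i$ has norm at most $\sqrt2$. Since $S_i=1+\lambda_iT_i$, it follows that

$$\|S_if\|\le3\|f\|.\tag{5}$$

**Lemma A.1.** *If $Y$ is homogeneous of degree $2n-2$, then $\|q_PY\|^2\le n(t/2+n-1)\|Y\|^2$. Moreover,*

$$n!\,(t/2)^n\le\|q_P^n\|^2\le n!\,(t/2)_n .$$

*Proof.* Rotate so that $q_P=\frac12\sum\beta_ix_i^2$, with $0\le\beta_i\le1$ and $\sum\beta_i^2=t$. The adjoint of multiplication by $q_P$ is $\Delta=\frac12\sum\beta_i\partial_i^2$. For $G=\sum g_\nu x^\nu/\sqrt{\nu!}$ homogeneous of degree $2n$, Cauchy–Schwarz gives

$$\|\Delta G\|^2\le\frac14\sum_{|\nu|=2n-2}\Big(\sum_i\beta_i^2(\nu_i+1)\Big)\Big(\sum_i(\nu_i+2)g_{\nu+2e_i}^2\Big)\le\frac{(t+2n-2)\,2n}4\|G\|^2 .$$

This proves both upper bounds. The lower bound follows by comparing coefficients in

$$\sum_n\frac{u^n\|q_P^n\|^2}{n!^2}=\prod_i(1-u\beta_i^2)^{-1/2}=\exp\Big(\frac{ut}2+\sum_{j\ge2}\frac{u^j}{2j}\sum_i\beta_i^{2j}\Big).\qquad∎$$

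### A.2 Smoothing by the omitted directions

Let $R=P+Q/\sqrt2$ and $(\Gamma_RY)(x)=Y(Rx)$. The operator $\Gamma_R$ multiplies the part of $Y$ of degree $a$ in $Qx$ by $2^{-a/2}$. In particular, $\|\Gamma Y\|\le\|\Gamma_RY\|$. The next lemma is a higher-order Cramér–Rao bound in the manner of Bhattacharyya [13].

**Lemma A.2.** *If $j\ge1$ and $b\ge12j$, then*

$$\big\|\Gamma_R\widehat{f^{(j)}}\big\|^2\le j!\,(48/b)^j\,\mathcal E(f).$$

*In particular, taking $P=0$,*

$$|\mathbb Ef^{(j)}(D)|\le C_js^{-j/2}\|f\|\qquad\text{if }s\ge12j.\tag{6}$$

*Proof.* Write $Z=RZ'+(I-R^2)^{1/2}Z''$ with $Z',Z''$ independent standard Gaussian vectors. Then $\Gamma_R\hat f$ is the transform of $\mathbb E[f(D)\mid Z']$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Q\Sigma Q$, padded with zeros. Given $Z'$, the covariance of $\Sigma^{1/2}Z$ has eigenvalues $\mu_i/2$. Apply Lemma 4.1 with the value $\sigma_l=\mu_{6l}/2$ on the $l$th block of six indices. Conditionally on $Z'$, we may then write

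$$D=W+\sum_l\sigma_l\gamma_l,$$

where the $\gamma_l$ are independent $\operatorname{Gamma}(3,1)$ variables, independent of $W$.

The scores $\xi_l=1-2/\gamma_l$ have mean $0$ and variance $1$. They satisfy $\mathbb E[g(\gamma_l)\xi_l]=\mathbb Eg'(\gamma_l)$ for polynomials $g$. Bessel's inequality for the orthonormal centered products $\prod_{l\in J}\xi_l$, with $|J|=j$, gives

$$\Big(\sum_{|J|=j}\prod_{l\in J}\sigma_l^2\Big)\,\mathbb E[f^{(j)}(D)\mid Z']^2\le\operatorname{Var}(f(D)\mid Z').$$

Choosing the $j$ distinct indices one at a time shows that the first factor is at least $(\sum_{l\ge j}\sigma_l^2)^j/j!$. Moreover,

$$\sum_{l\ge j}\sigma_l^2\ge\frac1{24}\sum_{i\ge6j}\mu_i^2\ge\frac{b-6j}{24}\ge\frac b{48}.$$

Finally, average over $Z'$ and use $\mathbb E\operatorname{Var}(f(D)\mid Z')=\|f\|^2-\|\Gamma_R\hat f\|^2\le\mathcal E(f)$. ∎

### A.3 Low and high chaos orders

For a string $\mathbf i=(i_1,\dots,i_j)$, write $T_{\mathbf i}=T_{i_1}\cdots T_{i_j}$, and define $S_{\mathbf i}$ likewise. Apply Euler's identity and (4) $j$ times. For $n\ge j$ this gives

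$$\Gamma\hat f_n=\frac{(n-j)!}{2^jn!}\sum_{\mathbf i}\Big(\prod_{l=1}^j\lambda_{i_l}(Px)_{i_l}^2\Big)Y_{\mathbf i},\qquad Y_{\mathbf i}=\Gamma(\widehat{T_{\mathbf i}f})_{n-j}.\tag{7}$$

For *arbitrary* homogeneous $Y_{\mathbf i}$ of degree $2n-2j$, the squared norm of the right side of (7) is at most

$$\sum_{\mathbf i,\mathbf i'}\omega_{\mathbf i\mathbf i'}\langle Y_{\mathbf i},Y_{\mathbf i'}\rangle,\qquad
\omega_{\mathbf i\mathbf i'}=\prod_l\lambda_{i_l}\lambda_{i'_l}P_{i_li'_l}^2\ge0,\qquad\sum_{\mathbf i,\mathbf i'}\omega_{\mathbf i\mathbf i'}=t^j.\tag{8}$$

To see this, recall that a polynomial $\langle\mathsf A,x^{\otimes N}\rangle$ has squared norm at most $N!\|\mathsf A\|^2$, with equality for symmetric tensors $\mathsf A$. Let $\mathsf A_{\mathbf i}$ be the symmetric tensor of $Y_{\mathbf i}$. Apply the inequality to $\sum_{\mathbf i}\big(\bigotimes_l\lambda_{i_l}(Pe_{i_l})^{\otimes2}\big)\otimes\mathsf A_{\mathbf i}$, and use $(2n)!/(2n-2j)!\le(2^jn!/(n-j)!)^2$.

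Put $c_n=c_n(f)=\mathbb Ef^{(n)}(D)$. Let $H_k$ be the space of polynomials with $c_0=\dots=c_{k-1}=0$.

**Lemma A.3 (Low orders).**

*(a) If $n\ge1$ and $s\ge12(n+1)$, then $\|\hat f_n-c_nq^n/n!\|\le C_ns^{-1/2}\|f\|$.*

*(b) Let $f\in H_{k+1}$ and $s\ge12(k+1)$, and suppose that $t\ge1$ or $k\le1$. Then*

$$\|\Gamma\hat f_{\le k}\|\le C_k\alpha^{k/2}s^{-1/2}\|f\|,\qquad\|\hat f_{\le k}\|\le C_ks^{-1/2}\|f\|.$$

*Proof.* Fix $n\ge1$. Let $\eta_p$ be the maximum of $|\mathbb E(S_{\mathbf i}f^{(p)})(D)|$ over strings of length at most $n$. By (5) and (6), $\eta_p\le C_{n,p}s^{-p/2}\|f\|$ when $s\ge12p$. The telescoping identity $S_{\mathbf i}-1=\sum_l\lambda_{i_l}\partial S_{i_1}\cdots S_{i_l}$ gives

$$|\mathbb E(S_{\mathbf i}f^{(p)})(D)-c_p|\le n\,\eta_{p+1}.\tag{9}$$

Take $j=n$ in (7), so that $Y_{\mathbf i}$ is the number $\mathbb E(S_{\mathbf i}f^{(n)})(D)$.

For (a), let $P=I$. Replacing every $Y_{\mathbf i}$ by $c_n$ turns (7) into $c_nq^n/n!$. By (8) and (9), the error has norm at most $s^{n/2}n\eta_{n+1}$.

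For (b), note that $\hat f_0=0$, and let $1\le n\le k$. Since $c_n=\dots=c_k=0$, iterating (9) gives $\eta_n\le C_k\eta_{k+1}$. By (8),

$$\|\Gamma\hat f_n\|\le C_kt^{n/2}s^{-(k+1)/2}\|f\|.$$

The hypothesis gives $t^n\le t^k$, which proves the first bound. The second is the case $P=I$. ∎

**Lemma A.4 (High orders).** *Let $j,N\ge1$.*

*(a) If $b\ge12j$, then $\|\Gamma\hat f_{\ge j}\|^2\le C_j(t/b)^j\|f\|^2$.*

*(b) If $b\ge12$, then $\|\Gamma\hat f_{>N}\|^2\le288\,(1+s/N)\,\mathcal E(f)/b$.*

*(c) If $s-t\ge48$, then $\|\hat f_{>N}\|^2\le C\big(1+\frac1{N(1-\alpha)}\big)\mathcal E(f)$, where $C$ is absolute.*

*Proof of (a).* Sum (8) over $n\ge j$ and apply Cauchy–Schwarz to obtain

$$\|\Gamma\hat f_{\ge j}\|^2\le t^j\max_{\mathbf i}\|\Gamma\widehat{T_{\mathbf i}f}\|^2.$$

Since $T_{\mathbf i}f=(S_{\mathbf i}f)^{(j)}$, Lemma A.2 and (5) give the claim.

*Proof of (b).* The operator $M$ lowers the degree in $Qx$ by at most one. Hence $\Gamma MY$ depends only on the part of $Y$ of degree at most one in $Qx$. It follows that $\|\Gamma MY\|\le\sqrt2\|\Gamma_RY\|$. By (3) and Lemma A.1,

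$$\|\Gamma\hat f_{>N}\|\le\big(\sqrt{1+s/N}+\sqrt2\big)\|\Gamma_R\widehat{f'}\|.$$

Now use Lemma A.2 with $j=1$.

*Proof of (c).* Part (b) is not enough here, because $b$ can be much smaller than $s-t$ for a noncommuting map. We compare $P$ with a random coordinate projector.

Let $p_i=Q_{ii}$, $\mathsf N_Q=x^\top Q\nabla$, and $\mathsf N=\sum_ip_ix_i\partial_i$. Write $\mathsf N(\nu)=\sum_ip_i\nu_i$ for the eigenvalue of $\mathsf N$ on $x^\nu$. The operators $\mathsf N_Q$ and $\mathsf N$ have the same bilinear form on polynomials that are even in each variable.

*Step 1: a second-moment bound.* Let $G=\sum g_\nu x^\nu/\sqrt{\nu!}$ be even in each variable. Expand $\mathsf N_Q^2$, use $Q^2=Q$, and discard the terms that vanish by parity:

$$\|\mathsf N_QG\|^2=\langle G,\mathsf NG\rangle+\sum_{i\ne j}(p_ip_j+Q_{ij}^2)\|\partial_i\partial_jG\|^2+\sum_{i,j}Q_{ij}^2\langle\partial_i^2G,\partial_j^2G\rangle .$$

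Since $Q_{ij}^2\le p_ip_j$, the middle sum is at most $2\|\mathsf NG\|^2$.

For the last sum, fix $\nu$ and let $u_i=\sqrt{(\nu_i+1)(\nu_i+2)}\,g_{\nu+2e_i}$ be the corresponding coefficient of $\partial_i^2G$. The matrix $(Q_{ij}^2)$ is positive semidefinite, with nonnegative entries and row sums $p_i$. Splitting $u$ according to whether $\nu_i=0$ or $\nu_i\ge2$ gives

$$\begin{aligned}
\sum_{i,j}Q_{ij}^2u_iu_j&\le2\sum_{i:\nu_i=0}p_iu_i^2+2\Big(\sum_{i:\nu_i\ge2}p_i|u_i|\Big)^2\\
&\le\big(2+3\mathsf N(\nu)\big)\sum_ip_i(\nu_i+2)g_{\nu+2e_i}^2 .
\end{aligned}$$

The second line uses Cauchy–Schwarz and $\nu_i+1\le\frac32\nu_i$ for $\nu_i\ge2$. Sum over $\nu$ and use $\mathsf N(\nu)\le\mathsf N(\nu+2e_i)$. Altogether,

$$\|\mathsf N_QG\|^2\le\langle G,(3\mathsf N+5\mathsf N^2)G\rangle .$$

*Step 2: a lower bound on the lost variance.* Take $G=(3+5\mathsf N)^{-1}\hat f$ and $J=\langle\hat f,\mathsf NG\rangle$. Since $\Gamma\mathsf N_Q=0$, Step 1 gives

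$$J=\langle(1-\Gamma)\hat f,\mathsf N_QG\rangle\le\sqrt{\mathcal E(f)\,J}.$$

Thus $J\le\mathcal E(f)$. Because $\min(y,1)\le8y/(3+5y)$ for $y\ge0$, we get $\langle\hat f,\min(\mathsf N,1)\hat f\rangle\le8\mathcal E(f)$.

*Step 3: random deletion.* Let $P'$ delete coordinate $i$ with probability $p_i$, independently over $i$. Let $\Gamma_{P'}$, $b'$, and $\mathcal E'$ be the associated quantities. A monomial $x^\nu$ is annihilated with probability at most $\min(\mathsf N(\nu),1)$. By Step 2, $\mathcal E'(f)$ has mean at most $8\mathcal E(f)$.

The variable $b'$ has mean $u=\operatorname{tr}(Q\Sigma^2)$ and variance at most $u$. Also,

$$s-t=\|Q\Sigma\|_F^2+\|P\Sigma Q\|_F^2\le2u .$$

Chebyshev's inequality gives $\Pr(b'<u/2)\le\frac16$, and Markov's inequality gives $\Pr(\mathcal E'(f)>16\mathcal E(f))\le\frac12$. Some $P'$ therefore has $b'\ge(s-t)/4\ge12$ and $\mathcal E'(f)\le16\mathcal E(f)$. For this $P'$, apply (b) to the last term in

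$$\|\hat f_{>N}\|^2\le\mathcal E'(f)+\|\Gamma_{P'}\hat f_{>N}\|^2.\qquad∎$$

### A.4 A uniform spectral gap

Fix $k\ge1$ and put $\delta=1-\alpha$. In this subsection and the next, all constants may depend on $k$.

**Lemma A.5.** *There is $K=K(k)$ with the following property. Suppose that $s-t\ge K$, and that $t\ge1$ or $k=1$. Then*

$$\|\Gamma\hat f\|^2\le\alpha^k(1-\delta/2)\|f\|^2\qquad\text{for all }f\in H_{k+1}.$$

*Proof.* Let $\|f\|=1$. For $N>k$, put $Y=\sum_{k<n\le N}c_nq^n/n!$. If $s\ge12(N+1)$, Lemmas A.3 and A.1 give

$$\|\hat f_{\le N}-Y\|\le C_Ns^{-1/2},\qquad\|\Gamma Y\|^2\le(\alpha^{k+1}+C_N/s)\|Y\|^2.\tag{10}$$

The second bound uses $\|q_P^n\|^2/\|q^n\|^2\le\prod_{0\le j<n}(\alpha+2j/s)$. We treat three ranges of $\alpha$ and take the largest of the three resulting values of $K$.

*Case 1: $\alpha\le\alpha_0$.* If $\alpha_0\le\frac14$, then $b\ge s/4$ by (2). Lemmas A.3(b) and A.4(a) give

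$$\|\Gamma\hat f\|^2\le C\alpha^k(1/s+\alpha).$$

This is at most $\alpha^k/2$ when $\alpha_0=\alpha_0(k)$ is small and $K$ is large.

*Case 2: $\delta\le\delta_0$.* Suppose the claim fails. Then $\mathcal E(f)<(k+\frac12)\delta$. Lemma A.4(c) gives $\|\hat f_{>N}\|^2\le C(\delta_0+1/N)$, with $C$ independent of $N$.

Choose $\delta_0$ small and $N$ large, depending only on $k$, so that $\tau=1-C(\delta_0+1/N)$ satisfies

$$(k+1)(1-\delta_0)^k\tau\ge k+\tfrac34 .$$

By (10), $\sqrt{\mathcal E(f)}\ge\|(1-\Gamma)Y\|-C_Ns^{-1/2}$. We also have $1-\alpha^{k+1}\ge(k+1)\alpha^k\delta$ and $s\ge\delta s\ge K$. For large $K$, a second use of (10) gives

$$\sqrt{\frac{\mathcal E(f)}\delta}\ge\Big((k+1)(1-\delta_0)^k-\frac{C_N}K\Big)^{1/2}\Big(\sqrt\tau-\frac{C_N}{\sqrt K}\Big)-\frac{C_N}{\sqrt K}>\sqrt{k+\tfrac12}.$$

This is a contradiction.

*Case 3: $\alpha>\alpha_0$ and $\delta>\delta_0$.* By (2), $b\ge\delta_0^2s/4$. For any $N>k$ and sufficiently large $s$, (10) and Lemma A.4(b) give

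$$\|\Gamma\hat f\|^2\le\alpha^{k+1}+C_Ns^{-1/2}+1152\,\delta_0^{-2}(1/s+1/N).$$

Choose $N$ and then $K$ so that the last two terms total at most $\alpha_0^k\delta_0/2$. The right side is then at most $\alpha^{k+1}+\alpha^k\delta/2=\alpha^k(1-\delta/2)$. ∎

### A.5 Proof of Theorem 3.1

If $t=0$, then $P\Sigma=0$ and the sketch is independent of $D$. Assume $t>0$.

**The moment ratio.** Let $A_k$ be the unique monic polynomial of degree $k$ in $H_k$. For every monic $p$ of degree $k$, the top part of $\Gamma\hat p$ is $q_P^k$.

We have $c_j(A_k)=k!\,\mathbf 1_{j=k}$. Expanding $T_{\mathbf i}$ in powers of $\partial$ therefore gives $|\mathbb E(T_{\mathbf i}A_k)(D)|\le2^kk!$. By (7) and (8), $\|\Gamma(\hat A_k)_n\|^2\le Ct^n$ for $1\le n<k$. Lemma A.1 now yields

$$k!\,(t/2)^k\le h_k(P)\le\|\Gamma\hat A_k\|^2\le k!\,(t/2)^k(1+C/t),\tag{11}$$

where only the last inequality uses $t\ge1$. Applying (11) to $P$ and to $I$ proves the bounds on $\rho_k/\alpha^k$.

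**The upper bound on $\ell_k$.** Let $K$ be a large constant, at least the one in Lemma A.5.

Suppose first that $s-t<K$ and $t\ge1$. Then $1/\alpha\le1+K(K+1)/s$. The lower bound on $\rho_k$ gives $\ell_k^2\le1\le\rho_k(1+C/s)$.

If $t<1$ and $s\ge K+1$, then $s-t\ge K$. For both parts of the theorem, it thus remains to treat $s-t\ge K$ with $t\ge1$ or $k=1$.

Let $\Gamma'$ be $\Gamma$ minus the orthogonal projection onto $\{\Gamma\hat p:\deg p<k\}$. Then $\Gamma'$ is an orthogonal projection and $\Gamma-\Gamma'$ has rank at most $k$. Hence

$$\ell_k^2\le\sup_f\|\Gamma'\hat f\|^2/\|f\|^2 .$$

Write $f=f_*+p$ with $f_*\in H_k$ and $\deg p<k$. Then $\Gamma'\hat f=\Gamma'\hat f_*$. Lemma A.3(b), with $k-1$ in place of $k$, gives

$$\|f\|^2\ge\|(\hat f_*)_{\ge k}\|^2\ge(1-C/s)\|f_*\|^2 .$$

At the cost of a factor $1+C/s$, we may therefore restrict the supremum to $H_k$.

Let $\psi=A_k/\|A_k\|$ and $\beta=\|\Gamma'\hat\psi\|^2=h_k(P)/\|A_k\|^2$. By (11) and $\delta s\ge1$,

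$$\frac{\alpha^k}{1+C/s}\le\beta\le\rho_k,\qquad1-\beta\le k\delta+\frac Cs\le C'\delta .$$

Set $\theta=\beta(1+C_*/s)$, with $C_*$ large enough that $\theta\ge\alpha^k$. It suffices to show that the form

$$\mathcal B(u,v)=\langle\hat u,(\Gamma'-\theta)\hat v\rangle$$

is nonpositive on $H_k=\mathbb R\psi+H_{k+1}$. This is clear if $\theta\ge1$, so let $\theta<1$.

Take $g\in H_{k+1}$ with $\|g\|=1$. The definition of $\theta$ and Lemma A.5 give

$$\mathcal B(\psi,\psi)=-C_*\beta/s,\qquad\mathcal B(g,g)\le-\theta\delta/2 .$$

For the cross term, write

$$(\Gamma'-\theta)\hat\psi=(1-\theta)\Gamma'\hat\psi-\theta(1-\Gamma')\hat\psi .$$

Both terms have degree at most $2k$, and the first lies in the range of $\Gamma$. We have $1-\theta\le\sqrt{1-\beta}$ and $\sqrt{\beta\alpha^k}\le\theta$. Lemma A.3(b) therefore gives

$$|\mathcal B(\psi,g)|\le(1-\theta)\sqrt\beta\,\|\Gamma\hat g_{\le k}\|+\theta\sqrt{1-\beta}\,\|\hat g_{\le k}\|\le C''\theta\sqrt{\delta/s},$$

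where $C''$ does not depend on $C_*$ or $K$.

Choose $C_*\ge4(C'')^2$ and then $K\ge C_*$, so that $\theta\le2\beta$. Then $\mathcal B(\psi,g)^2\le\mathcal B(\psi,\psi)\mathcal B(g,g)$, and the form is nonpositive. This proves $\ell_k^2\le\rho_k(1+C/s)$. Since $\rho_1=\alpha\le\ell_1^2$, part (ii) follows.

**The lower bound on $\ell_k$.** Restrict $\mathcal A$ to polynomials of degree at most $k$. The singular values of the restriction are at most $\ell_0,\dots,\ell_k$. The product of their squares is the ratio of the Gram determinants of $(\mathcal AD^j)_{j\le k}$ and $(D^j)_{j\le k}$. By Gram–Schmidt, this ratio is $\rho_1\cdots\rho_k$. Hence

$$\frac{\ell_k^2}{\rho_k}\ge\prod_{1\le j<k}\frac{\rho_j}{\ell_j^2}\ge\Big(1+\frac Cs\Big)^{-1},$$

by the upper bounds already proved. ∎

### A.6 Proof of Theorem 4.3

By Proposition 4.2, we may let $P$ select the first $m$ coordinates. Then $\Gamma$ commutes with $M$. Put $v=t_m/2\ge\frac12$, and let $\mathcal V(f)=\|\Gamma\hat f_{\ge1}\|^2$ be the recovered variance.

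By (4), differentiating $\hat f$ with respect to $x_i^2/2$ replaces $f$ by $\lambda_iT_if$. Expand $\hat f$ in these variables for $i>m$ and take norms. With $T^\kappa=\prod_{i>m}T_i^{\kappa_i}$, this gives

$$\|f\|^2=\sum_\kappa\Big(\prod_{i>m}\frac{(1/2)_{\kappa_i}}{\kappa_i!}\lambda_i^{2\kappa_i}\Big)\big\|\Gamma\widehat{T^\kappa f}\big\|^2 .\tag{12}$$

In particular, $\mathcal E(f)\ge\frac12\sum_{i>m}\lambda_i^2\|\Gamma\widehat{T_if}\|^2$.

Fix $i>m$ and let $g=T_if$, so that $(f+\lambda_ig)'=g$. Identity (3) becomes

$$\Gamma\hat f_n=\frac{q_P}n\,\Gamma\hat g_{n-1}+(M-\lambda_i)\Gamma\hat g_n .\tag{13}$$

With $y_n=\|\Gamma\hat g_n\|$, Lemma A.1 gives

$$\|\Gamma\hat f_n\|\le\sqrt{(v+n-1)/n}\;y_{n-1}+y_n .$$

By Cauchy–Schwarz,

$$\|\Gamma\hat f_1\|^2\le(v+2)\Big(y_0^2+\frac{y_1^2}2\Big),\qquad
\|\Gamma\hat f_n\|^2\le\Big(4+\frac{2(v-1)}n\Big)\frac{y_{n-1}^2+y_n^2}2\quad(n\ge2).$$

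Each leading factor is at most $\max(4,v+3)\le v+\frac72$. Summing over $n$ gives $\mathcal V(f)\le\frac12(t_m+7)\|\Gamma\widehat{T_if}\|^2$. Therefore

$$\mathcal E(f)\ge\frac{s-t_m}{t_m+7}\,\mathcal V(f).$$

Since $\operatorname{Var}f(D)=\mathcal V(f)+\mathcal E(f)$, the ceiling follows. The bound $8\alpha_m$ uses $t_m\ge1$.

For sharpness, take $\Sigma=\operatorname{diag}(1,\varepsilon)$ and $m=1$. The lower bound in Theorem 4.4, proved next, gives

$$\rho_{\rm HGR}^2\ge1-\varepsilon^2/8+O(\varepsilon^3).$$

A ceiling with $c$ in place of $7$ equals $1-\varepsilon^2/(1+c)+O(\varepsilon^4)$. Letting $\varepsilon\to0$ forces $c\ge7$. ∎

### A.7 Proof of Theorem 4.4

**Lower bound.** For $f_z=e^{zD}$ and $z\uparrow\frac12$,

$$\frac{\|\mathcal Af_z\|^2}{\|f_z\|^2}=\prod_{j\ge2}\frac{\sqrt{1-2z\lambda_j}}{1-z\lambda_j}\longrightarrow\Theta .$$

Here $\|f_z\|\to\infty$ while $\mathbb Ef_z$ stays bounded. Testing against bounded functions shows that $f_z/\|f_z\|$ tends weakly to zero. Its image under any finite-rank operator then tends to zero in norm. Hence $\ell_k^2\ge\Theta$ for every $k$.

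**Upper bound.** For $i\ge2$, put $a_i=\lambda_i/(2-\lambda_i)$ and $\Lambda_i=(2-\lambda_i)T_i$. Then $\Theta^2=\prod_{i\ge2}(1-a_i^2)$.

Since $m=1$, we have $t=1$, and $M$ acts as the identity in (13). With $y_n=\|\Gamma(\widehat{\Lambda_if})_n\|$, Lemma A.1 and convexity give

$$\|\Gamma\hat f_n\|^2\le\left(\frac{\sqrt{1-\frac1{2n}}\;y_{n-1}+(1-\lambda_i)y_n}{2-\lambda_i}\right)^2\le\frac{(1-\frac1{2n})y_{n-1}^2+(1-\lambda_i)y_n^2}{2-\lambda_i}.$$

Summing over $n\ge1$ yields

$$\mathcal V(f)\le\mathcal V(\Lambda_if)+\tfrac12\big(\mathbb E(\Lambda_if)(D)\big)^2.$$

Put $u_\kappa=\mathbb E(\Lambda^\kappa f)(D)$. Iterating along an increasing lattice path from $0$ to $\kappa$ gives

$$\mathcal V(f)\le\mathcal V(\Lambda^\kappa f)+\frac12\sum_{\kappa'\le\kappa}u_{\kappa'}^2 .\tag{14}$$

By the binomial series, the weights

$$w_\kappa=\Theta\prod_{i\ge2}\frac{(1/2)_{\kappa_i}}{\kappa_i!}a_i^{2\kappa_i}$$

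sum to one. Since $(1/2)_n/n!$ decreases in $n$ and $\Theta^2\ge\frac12$,

$$\sum_{\kappa\ge\kappa'}w_\kappa\le w_{\kappa'}\prod_{i\ge2}(1-a_i^2)^{-1}\le2w_{\kappa'}.$$

Average (14) with these weights and use (12):

$$\mathcal V(f)\le\sum_\kappa w_\kappa\big[\mathcal V(\Lambda^\kappa f)+u_\kappa^2\big]=\Theta\|f\|^2 .$$

Taking $f$ centered gives $\ell_k^2\le\ell_1^2\le\Theta$ for all $k\ge1$. Optimality among rank-one maps follows from Proposition 4.2. ∎
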